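\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{claim}[thm]{Claim}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\obs}{\operatorname{ObsDiam}}
\newcommand{\obsc}{\operatorname{ObsCRad}}
\newcommand{\obv}[1]{\mathop{\mathrm{Obs}L^{#1}\text{-}\mathrm{Var}}\nolimits}

\begin{document}

\title[Concentration into $\R$-trees and screens of higher rank]{Sharp concentration inequalities for $1$-Lipschitz maps into $\R$-trees and screens of higher rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{53C23, 51F30}
\keywords{mm-space, observable diameter, observable $L^p$-variation, $\R$-tree, median space, combinatorial dimension, Euclidean building}

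\begin{abstract}
We prove that, for $1\le p\le2$, the observable $L^p$-variation with an $\R$-tree screen is at most $2^{1/p}$ times that with the real line, and that this constant is best possible. This comes from a sharp inequality for all nondecreasing convex moments. We also extend Funano's three equivalence theorems from $\R$-trees to median spaces of rank $n$, metric spaces of combinatorial dimension $n$, and complete Euclidean buildings of rank $n$ and Coxeter number $h$. The losses are of order $\sqrt n$, $n$, and $h\sqrt n$. The first two orders are optimal, and so is the third in type $A_n$.
\end{abstract}
\maketitle

\section{Introduction}

Our subject is the amount of concentration that is lost when $1$-Lipschitz functions are replaced by $1$-Lipschitz maps into a tree, or into one of its analogues of higher rank. By an \emph{mm-space} we mean a complete separable metric space $X$ with a Borel probability measure $\mu_X$. A sequence of $1$-Lipschitz maps $F_j:X_j\to Y_j$ from mm-spaces to metric spaces, the \emph{screens}, may concentrate in three senses:

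(i) (Concentration) The distance from $F_j$ to a suitable point of $Y_j$ tends to zero in measure.

(ii) (Central concentration) That point can be taken to be the center of mass of $(F_j)_*\mu_{X_j}$.

(iii) ($L^p$-concentration) The $L^p$-norm of $d(F_j(x),F_j(y))$ on $X_j\times X_j$ tends to zero.

For functions, the phenomenon goes back to L\'evy and Milman. General screens are due to Gromov \cite{gromov}, who measured (i) and (ii) by the observable diameter $\obs_Y(X;-\kappa)$ and the observable central radius $\obsc_Y(X;-\kappa)$. Funano \cite{funano1} measured (iii) by the observable $L^p$-variation $\obv{p}_Y(X)$ (see Section 2 for the definitions). In \cite[Theorems 1.1--1.3]{funano} he proved that each of these quantities, with $p\ge1$, tends to zero uniformly over all $\R$-tree screens as soon as it does so for the real line. His quantitative result for (iii) is
\[
\obv{p}_T(X)\le 2\{2^{1/p}(1+2^{1+1/p})+1\}\obv{p}_\R(X),
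\]
where for $p=2$ the constant can be lowered to $(38+16\sqrt2)^{1/2}$.

Inequalities of this kind are also studied under the name of average distortion of embeddings into the line, starting with Rabinovich \cite{rab}. They hold, with unspecified constants, for spaces admitting padded decompositions (\cite[Theorem 4.4]{blr}, \cite[Section 7]{naor}). By \cite{ls} and \cite{ns}, these include trees and each Euclidean building. See \cite{funano1} for Hadamard manifolds, and \cite{cnr} for optimal bounds on doubling spaces that embed quasisymmetrically into a Hilbert space.

We first give the sharp comparison for $\R$-trees.

\begin{thm}\label{t1}
Let $F$ be a $1$-Lipschitz map from an mm-space $X$ to an $\R$-tree. For any nondecreasing convex function $\varphi:[0,\infty)\to[0,\infty)$, we have
\begin{equation}\label{e1}
\iint\varphi\Big(\frac{d(F(x),F(y))}2\Big)\,d\mu_X(x)d\mu_X(y)\le\sup_f\inf_{b\in\R}\int\varphi(|f-b|)\,d\mu_X,
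\end{equation}
where $f$ runs over the $1$-Lipschitz functions on $X$. For any $\kappa>0$, we also have
\begin{equation}\label{e2}
(\mu_X\otimes\mu_X)\big(\{(x,y)\mid d(F(x),F(y))>\obs_\R(X;-\kappa)\}\big)\le2\kappa .
\end{equation}
For no $\varphi\not\equiv0$ does \eqref{e1} remain true with a constant factor less than one on the right.
\end{thm}

\begin{cor}\label{c1}
For any mm-space $X$, any $\R$-tree $T$, and $1\le p\le2$, we have
\[
\obv{p}_T(X)\le2^{1/p}\obv{p}_\R(X),
\]
and the constant $2^{1/p}$ is best possible. For $p>2$ the inequality holds with the constant $2^{1-1/p}$.
\end{cor}

Thus the constants $22$ and $7.78\ldots$ of \cite{funano}, for $p=1$ and $p=2$, are replaced by their true values $2$ and $\sqrt2$. We do not determine the best constant in Corollary \ref{c1} for $p>2$.

Trees form the first level of three hierarchies of metric spaces, recalled in Section 2. Let $n\ge1$, and let $(Y,\Lambda)$ be one of the following.
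\begin{itemize}
\item[(a)] $Y$ is a median metric space of rank at most $n$, and $\Lambda:=2\sqrt n$.
\item[(b)] $Y$ is a metric space of combinatorial dimension at most $n$, and $\Lambda:=4n$.
\item[(c)] $Y$ is a complete Euclidean building of rank $n$ and Coxeter number $h$, and $\Lambda:=h\sqrt{2n}$.
\end{itemize}

\begin{thm}\label{t2}
Let $(Y,\Lambda)$ be as in {\rm(a)}, {\rm(b)}, or {\rm(c)}. Let $X$ be an mm-space and put $D:=\obs_\R(X;-1/6)$. For $0<\kappa<1/2$ and $p\ge1$, we have
\begin{align}
\obs_Y(X;-\kappa)&\le14\Lambda D+2\obs_\R(X;-\kappa),\label{e3}\\
\obsc_Y(X;-\kappa)&\le21\Lambda D+4\obsc_\R(X;-\kappa),\label{e4}\\
\obv{p}_Y(X)&\le14\Lambda D+2\obv{p}_\R(X),\label{e5}
\end{align}
where in \eqref{e4} the measure $\mu_X$ is assumed to have a finite first moment.
\end{thm}

We have $D\le2\obsc_\R(X;-1/6)$ and $D\le12\obv{p}_\R(X)$. Hence all three equivalences of \cite{funano} hold uniformly over each of these classes, for fixed $n$ and $h$. The screen enters the estimates only through a term independent of $\kappa$ and $p$. The order of that term cannot be lowered:

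\begin{thm}\label{t3}
There is a universal constant $c_0>0$ with the following property. For all large $n$, each of the classes {\rm(a)}, {\rm(b)}, {\rm(c)} contains a screen $Y$ with a finite mm-space $X\subseteq Y$ such that
\begin{itemize}
\item[(1)] for every $1$-Lipschitz $f:X\to\R$ there is $b\in\R$ with $\mu_X(|f-b|>k)\le2^{-k}$ for all integers $k\ge0$;
\item[(2)] every subset of $X$ of measure at least $1/2$ has diameter at least $c_0\Lambda$.
\end{itemize}
In {\rm(a)} and {\rm(b)} the screen is finite. In {\rm(c)} it is of type $A_n$, so that $h=n+1$.
\end{thm}

For these spaces the real observables are bounded in terms of $\kappa$ and $p$ alone. The left-hand sides of \eqref{e3}--\eqref{e5} are therefore of exact order $n^{1/2}$, $n$, and $n^{3/2}$ in the three classes. For a fixed building, the existence of some constant is essentially contained in the works quoted above, and our contribution there is the dependence on the rank.

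To prove Theorem \ref{t1}, we split the square of a measure on a tree into couplings, on each of which one $1$-Lipschitz function preserves all distances (Section 3). Theorem \ref{t2} is reduced to an $L^2$-inequality for finitely supported measures, proved in Section 4. The examples for (b) and (c) are built in Section 5 from flags over a large finite field. Remark \ref{r1} answers a question of \cite{funano} on the relation between (ii) and (iii).

\section{Preliminaries}
\subsection{Basics of the three observables}

All distance functions are denoted by $d$. For a Borel probability measure $\nu$ on a metric space $Y$, let $\diam(\nu,1-\kappa)$ be the infimum of the diameters of Borel sets of measure at least $1-\kappa$, and put
\[
V_p(\nu):=\Big(\iint d(y,z)^p\,d\nu(y)d\nu(z)\Big)^{1/p}.
\]
For a map $F$ on a probability space, $V_p(F)$ means $V_p$ of its distribution. Then $\obs_Y(X;-\kappa)$ and $\obv{p}_Y(X)$ are the suprema of $\diam(F_*\mu_X,1-\kappa)$ and $V_p(F)$ over all $1$-Lipschitz maps $F:X\to Y$.

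If $\nu$ has a finite first moment, a \emph{center of mass} of $\nu$ is a minimizer of $y\mapsto\int\{d(y,z)^2-d(y_0,z)^2\}\,d\nu(z)$, where the choice of $y_0$ is immaterial. It exists and is unique in a complete CAT(0)-space, and in $\R$ it is the mean. When $\mu_X$ has a finite first moment, $\obsc_Y(X;-\kappa)$ is the supremum of
\[
\inf\{\rho>0\mid\mu_X(d(F,c)\le\rho)\ge1-\kappa\}
\]
over all $1$-Lipschitz maps $F:X\to Y$ and all centers of mass $c$ of $F_*\mu_X$.

\begin{lem}[cf.~\cite{ww}]\label{l1}
If $p\ge1$ and $f:X\to\R$ satisfies $V_p(f)<\infty$, then
\[
\Big\|f-\int f\,d\mu_X\Big\|_p\le2^{-\min\{1/p,\,1-1/p\}}V_p(f).
\]
\end{lem}
\begin{proof}
The operator $Sk(x):=\frac12\int\{k(x,y)-k(y,x)\}\,d\mu_X(y)$ has norm at most one on $L^1$ and on $L^\infty$. Its adjoint sends $u$ to $(u(x)-u(y))/2$, so its norm on $L^2$ is at most $2^{-1/2}$. Apply the Riesz--Thorin theorem to $k(x,y)=f(x)-f(y)$.
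\end{proof}

Together with Markov's inequality, this gives
\begin{equation}\label{markov}
\obs_\R(X;-1/6)\le12\obv{p}_\R(X).
\end{equation}

The next lemma passes from concentration at one level to exponential concentration on a large part. It uses a familiar device from the theory of expanders, the deletion of a maximal non-expanding set (see, e.g., \cite{klvz}).

\begin{lem}\label{l2}
Let $F:X\to Y$ be $1$-Lipschitz, $\varepsilon>0$, and $s:=\obs_\R(X;-1/6)+2\varepsilon$. There is a probability measure $\nu$ on a finite set $Z\subseteq Y$ such that
\begin{itemize}
\item[(1)] for every $1$-Lipschitz $f:Z\to\R$ there is $b$ with $\nu(|f-b|>ks)\le2^{-k}$ for all integers $k\ge0$;
\item[(2)] $\mu_X(d(F,A)\le\varepsilon)\ge\frac23\nu(A)$ for every $A\subseteq Z$.
\end{itemize}
\end{lem}
\begin{proof}
Take a compact set $X_0\subseteq X$ of measure at least $7/8$ and a Borel map $G$ from $X_0$ to a finite set $Z_0\subseteq Y$ with $d(F,G)\le\varepsilon$. Put $\nu_0:=G_*(\mu_X|_{X_0})$. Testing the observable diameter on the function $d(\cdot,G^{-1}(A))$, we see that
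\begin{equation}\label{sep}
\nu_0(A)>1/6\ \text{ and }\ \nu_0(A')>1/6\quad\Longrightarrow\quad d(A,A')\le s.
\end{equation}
Write $A^s:=\{z\in Z_0\mid d(z,A)\le s\}$. Let $B\subseteq Z_0$, possibly empty, be maximal subject to $\nu_0(B)\le1/3$ and $\nu_0(B^s)\le2\nu_0(B)$. Since $\nu_0(Z_0\setminus B^s)\ge7/8-2/3>1/6$, we get $\nu_0(B)\le1/6$ from \eqref{sep}. Hence $Z:=Z_0\setminus B$ has $\nu_0(Z)>2/3$, and the normalized restriction $\nu$ of $\nu_0$ to $Z$ satisfies (2).

If $\emptyset\ne A\subseteq Z$ and $\nu_0(A)\le1/6$, the maximality of $B$ gives $\nu_0(A^s\cup B^s)>2\nu_0(A)+2\nu_0(B)$, and so $\nu_0(A^s\cap Z)>2\nu_0(A)$. Let $b$ be a median of $f$ for $\nu$ and put $A_k:=\{f>b+ks\}$. By \eqref{sep}, $\nu_0(A_1)\le1/6$. Since $A_{k+1}^s\cap Z\subseteq A_k$, we obtain $\nu_0(A_k)\le2^{1-k}/6$ for $k\ge1$. The lower tail is treated in the same way, and (1) follows.
\end{proof}

\subsection{Basics of the screens}

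An \emph{$\R$-tree} is a complete geodesic space in which any two points are joined by a unique arc. The convex hull of a finite subset is a finite simplicial tree, and the nearest point projection onto it is $1$-Lipschitz.

\subsubsection{Median spaces}
Put $I(x,y):=\{z\mid d(x,z)+d(z,y)=d(x,y)\}$. A metric space is \emph{median} if $I(x,y)\cap I(y,z)\cap I(z,x)$ is always a single point. This defines a ternary operation, and the \emph{rank} is the supremum of all $k$ such that some subalgebra is isomorphic to $\{0,1\}^k$. For example, an $n$-dimensional CAT(0) cube complex with the $\ell^1$-metric has rank $n$.

We use the following standard facts (see \cite{bow1,bow2}). Every finite subset lies in a finite subalgebra $M$. A \emph{wall} of $M$ is a partition into two nonempty convex sets, its \emph{halfspaces}. Pairwise intersecting halfspaces have a common point. The walls carry positive weights such that $d(x,y)$ is the total weight of the walls separating $x$ from $y$. Two walls \emph{cross} if all four intersections of their halfspaces are nonempty, and a family of pairwise crossing walls has cardinality at most the rank.

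\subsubsection{Combinatorial dimension}
The \emph{combinatorial dimension} of a metric space is the supremum of the dimensions of the injective hulls of its finite subsets. We only need the following characterization. For $n=1$ it amounts to the four-point condition for subsets of $\R$-trees.

\begin{thm}[{Dress \cite{dress}; see \cite[Theorem 4.1]{dl}}]\label{dress}
A metric space has combinatorial dimension at most $n$ if and only if, for every subset $U$ of $2n+2$ points and every fixed point free involution $i$ of $U$, there is a fixed point free bijection $j\ne i$ of $U$ with $\sum_{u\in U}d(u,i(u))\le\sum_{u\in U}d(u,j(u))$.
\end{thm}

\subsubsection{Euclidean buildings}
We follow \cite[Section 4]{kl}, so buildings are complete CAT(0)-spaces and need not be discrete. We assume throughout that the finite Weyl group $W$ acts on $\R^n$ without nonzero fixed vectors. We call $n$ the \emph{rank}, and we call the largest Coxeter number $h$ of an irreducible factor of $W$ the \emph{Coxeter number}.

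The tangent cone $C_o$ at a point $o$ is the Euclidean cone over a spherical building of type $W$. It is thus a union of copies of the Weyl chamber $\{u\in\R^n\mid\langle\alpha_i,u\rangle\ge0,\ 1\le i\le n\}$, where the $\alpha_i$ are the unit simple roots. Any two of its points lie in a flat $\R^n$ tiled by such chambers. For irreducible $W$, the eigenvalues of the matrix $(\langle\alpha_i,\alpha_j\rangle)$ are $1-\cos(\pi e/h)$, where $e\in[1,h-1]$ runs over the exponents of $W$ (see \cite{cox}). Since $1-\cos(\pi/h)\ge4/h^2$ for $h\ge2$, in all cases
\begin{equation}\label{gram}
\frac4{h^2}|u|^2\le\sum_{i=1}^n\langle\alpha_i,u\rangle^2\le2|u|^2\qquad(u\in\R^n).
\end{equation}

\section{Decomposition of a product measure on a tree}

The following proposition is the key to Theorem \ref{t1}. Its proof combines two classical ideas. The cuts of a tree can be represented by arcs of a circle (cf.~\cite{bd}), and the pairs of points of a circle fall into classes of parallel chords, as in the schedule of a round-robin tournament.

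\begin{prop}\label{p1}
Let $\nu$ be a Borel probability measure on a finite simplicial tree $T$ with arbitrary edge lengths. There are probability measures $\Pi_\theta$ on $T\times T$ and $1$-Lipschitz functions $f_\theta:T\to\R$, $\theta\in\R/\mathbb Z$, such that
\begin{itemize}
\item[(1)] both marginals of $\Pi_\theta$ are $\nu$, and $\int\Pi_\theta\,d\theta=\nu\otimes\nu$;
\item[(2)] $|f_\theta(x)-f_\theta(y)|=d(x,y)$ for $\Pi_\theta$-almost every $(x,y)$.
\end{itemize}
\end{prop}
\begin{proof}
Fix a vertex $o$ and put $T_z:=\{x\in T\mid z\in[o,x]\}$. With $dz$ denoting the length measure, we have
\begin{equation}\label{cut}
d(x,y)=\int_T|1_{T_z}(x)-1_{T_z}(y)|\,dz .
\end{equation}
Let $\gamma:[0,L]\to T$ be a depth-first tour from $o$, running through each edge twice at unit speed. Then $\gamma^{-1}(T_z)$ is the interval $[t_-(z),t_+(z)]$ between the first and the last visit to $z$. The functions $t_\pm$ are affine on each open edge. Put $\lambda:=(t_-)_*\nu$, let $u:(0,1)\to[0,L]$ be the nondecreasing quantile function of $\lambda$, and put $\xi:=\gamma\circ u$. We regard $\xi$ as a map defined almost everywhere on $\R/\mathbb Z$. It sends Lebesgue measure to $\gamma_*\lambda=\nu$.

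Define $\Pi_\theta$ as the distribution of $(\xi(\theta+s),\xi(\theta-s))$ for $s$ uniform in $\R/\mathbb Z$. The map $(\theta,s)\mapsto(\theta+s,\theta-s)$ is a surjective endomorphism of the torus and so preserves Haar measure. This proves (1).

Up to its endpoints, the set $J_z:=\xi^{-1}(T_z)$ is the arc from $\alpha(z):=\lambda([0,t_-(z)))$ to $\beta(z):=\lambda([0,t_+(z)])$. In terms of the midpoint $\omega:=(\alpha+\beta)/2$, this arc is
\[
\{t\mid\cos2\pi(t-\omega(z))>\cos\pi(\beta(z)-\alpha(z))\}.
\]
We put
\[
\sigma_\theta(z):=\operatorname{sign}\sin2\pi(\omega(z)-\theta),\qquad f_\theta(x):=\int_T\sigma_\theta(z)1_{T_z}(x)\,dz.
\]
By \eqref{cut}, $f_\theta$ is $1$-Lipschitz. From
\[
\cos2\pi(\theta+s-\omega)-\cos2\pi(\theta-s-\omega)=2\sin2\pi(\omega-\theta)\sin2\pi s
\]
we see that, for fixed $\theta$ and $z$ and all but finitely many $s\in(0,1/2)$,
\[
\sigma_\theta(z)\{1_{J_z}(\theta+s)-1_{J_z}(\theta-s)\}=|1_{J_z}(\theta+s)-1_{J_z}(\theta-s)|.
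\]
Integrating in $z$ and using Fubini's theorem and \eqref{cut}, we obtain
\[
f_\theta(\xi(\theta+s))-f_\theta(\xi(\theta-s))=d(\xi(\theta+s),\xi(\theta-s))
\]
for almost every $s\in(0,1/2)$. Replacing $s$ by $-s$ exchanges the two points, so (2) holds.
\end{proof}

\section{The $L^2$-inequality for screens of higher rank}

In this section $\nu$ is a probability measure with finite support $Z\subseteq Y$, norms are taken in $L^2(\nu)$, and $v:=\obv{2}_\R((Z,d,\nu))$.

\begin{prop}\label{p2}
In each of the cases {\rm(a)}, {\rm(b)}, {\rm(c)}, we have $V_2(\nu)\le\Lambda v$.
\end{prop}

The three proofs share the following lemma.

\begin{lem}\label{l3}
Let $a=(a_k)$ be a map from $Z$ to a Euclidean space such that $\sum_k\varepsilon_ka_k$ is $L$-Lipschitz for every choice of signs $\varepsilon_k$. Then $V_2(a)\le Lv$. If moreover $\nu(a_k\ne0)\le1/2$ for every $k$, then $\big\||a|\big\|\le Lv$.
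\end{lem}
\begin{proof}
The average of $V_2(\sum\varepsilon_ka_k)^2$ over the signs is $V_2(a)^2$. Under the second assumption, the Cauchy--Schwarz inequality gives $(\int a_k\,d\nu)^2\le\|a_k\|^2/2$, so that $\|a_k\|^2\le2\Var a_k=V_2(a_k)^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p2} in the case {\rm(a)}]
We work in a finite subalgebra $M\supseteq Z$. The halfspaces of measure greater than $1/2$ intersect pairwise, so some $o\in M$ lies in all of them. Let $\mathcal H$ be the set of halfspaces not containing $o$, and let $w(H)$ be the weight of the wall of $H$. Assign to each $H\in\mathcal H$ a maximal element $\widehat H\supseteq H$ of $\mathcal H$. For each maximal element $K$, put
\[
a_K:=\sum_{H:\,\widehat H=K}w(H)1_H.
\]
Every signed sum of these functions is $1$-Lipschitz. The function $a_K$ vanishes outside $K$, and $\nu(K)\le1/2$. If two distinct maximal elements intersect, their walls cross, since neither contains the other and both miss $o$. Hence at most $n$ of the $a_K$ are nonzero at any point, and $d(o,\cdot)=\sum_Ka_K\le\sqrt n\,|a|$. Lemma \ref{l3} yields $V_2(\nu)\le2\|d(o,\cdot)\|\le2\sqrt n\,v$.
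\end{proof}

\begin{proof}[Proof of Proposition \ref{p2} in the case {\rm(b)}]
Among the functions $r:Z\to[0,\infty)$ with $r(x)+r(y)\ge d(x,y)$ for all $x,y$, take one minimizing $\int r\,d\nu$. As in \cite{dress}, we consider its equality graph. Write $x\sim y$ if $r(x)+r(y)=d(x,y)$, allowing $x=y$, and put $\Gamma(A):=\{y\mid y\sim x\text{ for some }x\in A\}$. Call $A$ \emph{independent} if $A\cap\Gamma(A)=\emptyset$. In that case $r-\varepsilon1_A+\varepsilon1_{\Gamma(A)}$ is a competitor for small $\varepsilon>0$, so $\nu(A)\le\nu(\Gamma(A))$. Consequently,
\begin{equation}\label{hall}
\nu(A)\le1/2\ \text{ and }\ \Gamma(A)\ne\emptyset\quad\text{for every nonempty independent set }A.
\end{equation}
Let $\mathcal L:=\{\Gamma(A)\mid A\text{ is independent}\}$.

\begin{claim}
There is no chain $\emptyset=S_0\subsetneq S_1\subsetneq\dots\subsetneq S_{n+1}$ in $\mathcal L$.
\end{claim}
\begin{proof}
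Suppose there is one, with $S_k=\Gamma(A_k)$ and $A_k$ independent. For $1\le k\le n+1$, pick $z_k\in S_k\setminus S_{k-1}$ and $y_k\in A_k$ with $y_k\sim z_k$. All neighbors of $y_k$ lie in $S_k$. Hence $y_k\not\sim z_l$ for $k<l$. Since $y_l\notin S_l$, we also have $y_k\not\sim y_l$ for $k\le l$. These relations show that the $2n+2$ points are distinct. Let $U$ be the set of these points and $i$ the involution exchanging $y_k$ and $z_k$.

We have $\sum_Ud(u,i(u))=2\sum_Ur(u)$. Therefore the bijection $j$ of Theorem \ref{dress} satisfies $u\sim j(u)$ for all $u\in U$. So both $j(y_k)$ and $j^{-1}(y_k)$ belong to $\{z_1,\dots,z_k\}$, and by induction both equal $z_k$. Thus $j=i$, a contradiction.
\end{proof}

For $S\in\mathcal L$, let $\hgt S\in\{0,\dots,n\}$ be the greatest length of a strictly increasing chain in $\mathcal L$ from $\emptyset$ to $S$. For $x\in Z$ and $t\ge0$, put
\[
A_t(x):=\{y\in Z\mid d(x,y)+t<r(y)\},\qquad S_t(x):=\Gamma(A_t(x)).
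\]
By the triangle inequality, $A_t(x)$ is independent, and
\begin{equation}\label{nest}
S_t(x)\subseteq S_{t'}(x')\qquad\text{whenever }t\ge t'+d(x,x').
\end{equation}
If $t<r(x)$, then $x\in A_t(x)$, and $S_t(x)\ne\emptyset$ by \eqref{hall}. Conversely, if $y\in A_t(x)$ and $y\sim z$, then $d(x,y)+t<d(y,z)-r(z)\le d(x,y)+r(x)$. Thus $S_t(x)\ne\emptyset$ exactly when $t<r(x)$.

For nonempty $S\in\mathcal L$, let $a_S(x)$ be the length of the interval $I_S(x):=\{t\ge0\mid S_t(x)=S\}$. Then $\sum_Sa_S=r$. If $t\in I_S(x)$, then $x\in A_t(x)$, so that $\Gamma(\{x\})\subseteq S$ and $x\notin S$. The set $\{a_S>0\}$ is therefore independent and has measure at most $1/2$.

Fix $1\le k\le n$ and put $b_k:=\sum_{\hgt S=k}a_S$. At each point at most one term is nonzero, because the sets $S_t(x)$, $t\ge0$, form a chain.

\begin{claim}
Every signed sum $f=\sum_{\hgt S=k}\varepsilon_Sa_S$ is $2$-Lipschitz.
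\end{claim}
\begin{proof}
Suppose first that $a_S(x)>0$ and $a_{S'}(x')>0$ for distinct $S,S'$ of height $k$. Neither set contains the other, so \eqref{nest} gives $|t-t'|<d(x,x')$ for all $t\in I_S(x)$ and $t'\in I_{S'}(x')$. Hence
\[
|f(x)-f(x')|\le a_S(x)+a_{S'}(x')\le2d(x,x').
\]
In every other case $|f(x)-f(x')|=|b_k(x)-b_k(x')|$. By \eqref{nest}, the length $\lambda_l(x)$ of $\{t\ge0\mid\hgt S_t(x)\ge l\}$ is $1$-Lipschitz in $x$ for each $l\ge1$. Since $b_k=\lambda_k-\lambda_{k+1}$, the claim follows.
\end{proof}

Lemma \ref{l3} now gives $\|b_k\|\le2v$. We conclude that $V_2(\nu)\le2\|r\|\le2\sum_k\|b_k\|\le4nv$.
\end{proof}

For buildings we pass to the tangent cone at the center of mass and map it to a Euclidean space. This method is that of Izeki and Nayatani \cite{in}, and it was applied to the buildings of $\mathrm{PGL}$ in \cite{ikn}.

\begin{proof}[Proof of Proposition \ref{p2} in the case {\rm(c)}]
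Let $o$ be the center of mass of $\nu$ and $r:=d(o,\cdot)$. The logarithm $\log:Z\to C_o$ satisfies
\[
d(\log x,\log y)^2=r(x)^2+r(y)^2-2r(x)r(y)\cos\angle_o(x,y)\le d(x,y)^2.
\]
The first variation formula \cite[II.3.6]{bh} along $[o,y]$ gives $\int r(x)\cos\angle_o(x,y)\,d\nu(x)\le0$ for $y\ne o$. Hence
\begin{equation}\label{log}
V_2(\nu)^2\le4\|r\|^2\le2V_2(\log)^2.
\end{equation}

Let $\zeta$ be a vertex of the spherical building of directions at $o$. On a chamber containing the ray $\zeta$, let $a_\zeta:=\langle\alpha_i,\cdot\rangle$, where $\alpha_i$ is the simple root not vanishing on $\zeta$. On the other chambers let $a_\zeta:=0$. These definitions agree on common faces. By \eqref{gram}, every signed sum of the $a_\zeta$ is $\sqrt{2n}$-Lipschitz on each chamber, and hence on $C_o$.

Put $a:=(a_\zeta)$. Given $u,u'\in C_o$, the coordinatewise minimum of $a(u)$ and $a(u')$ equals $a(u'')$ for a point $u''$ that shares a chamber with $u$ and a chamber with $u'$. The vectors $a(u)-a(u'')$ and $a(u')-a(u'')$ are orthogonal. So \eqref{gram} gives
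\[
d(u,u')\le\frac h2\{|a(u)-a(u'')|+|a(u')-a(u'')|\}\le\frac h{\sqrt2}|a(u)-a(u')|.
\]
Only finitely many coordinates of $a\circ\log$ are nonzero on $Z$. By \eqref{log} and Lemma \ref{l3}, we obtain $V_2(\nu)\le hV_2(a\circ\log)\le h\sqrt{2n}\,v$.
\end{proof}

\section{Concentration on spaces of flags}

\begin{prop}\label{p3}
There are universal constants $c_1,C_1>0$ with the following property. For all large $n$, each of the classes {\rm(a)}, {\rm(b)}, {\rm(c)} contains a screen $Y$ with a compact mm-space $X\subseteq Y$ such that
\[
\obv{2}_\R(X)\le C_1,\qquad(\mu_X\otimes\mu_X)(d\ge c_1\Lambda)\ge63/64.
\]
The screen is finite in {\rm(a)} and {\rm(b)}, and of type $A_n$ in {\rm(c)}.
\end{prop}

The case (a) is classical. Take $X=Y=\{0,1\}^n$ with the uniform measure and the Hamming distance divided by $\sqrt n$. By the Efron--Stein inequality, $1$-Lipschitz functions have variance at most $1/4$. By the law of large numbers, $d\ge\sqrt n/4$ with probability tending to one.

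For the other cases, fix $m\ge3$ and a prime $q\ge64m$. Let $\mathcal F$ be the set of complete flags $E=(0=E_0\subset E_1\subset\dots\subset E_m=\mathbb F_q^m)$, with the uniform measure. Two flags are \emph{opposite} if they arise from one basis taken in opposite orders. Two independent flags are opposite with probability
\begin{equation}\label{opp}
\prod_{k=1}^{m-1}\frac{q^k}{1+q+\dots+q^k}\ge\Big(1-\frac1q\Big)^m\ge\frac{63}{64}.
\end{equation}
For $1\le i<m$, let $P_i$ be the orthogonal projection of $L^2(\mathcal F)$ which averages over $E_i$ with the other subspaces fixed, and put $Q_i:=1-P_i$. The projections $P_i$ and $P_j$ commute if $|i-j|\ge2$. Let $P_{\rm odd}$ and $P_{\rm even}$ be the products of the $P_i$ over odd and over even $i$. The next lemma adapts well-known spectral gap arguments (cf.~\cite{fnw}, \cite{aalv}).

\begin{lem}\label{l4}
For any $u\in L^2(\mathcal F)$, we have $\Var u\le2\sum_i\|Q_iu\|^2$. If $u$ has mean zero, then $\|P_{\rm odd}P_{\rm even}u\|\le\|u\|/2$.
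\end{lem}
\begin{proof}
Fixing all subspaces except $E_i$ and $E_{i+1}$ leaves the flags of a projective plane of order $q$. Its incidence matrix $N$ satisfies $NN^{\top}=qI+J$, where $J$ is the all-ones matrix. Hence
\[
\|P_iP_{i+1}-R_i\|=\delta:=\frac{\sqrt q}{q+1},
\]
where $R_i$ averages over both $E_i$ and $E_{i+1}$. In particular $\|[P_i,P_{i+1}]\|\le2\delta$.

Decompose the pair $P_i,P_{i+1}$ into irreducible blocks of dimension one or two. On a block of dimension two their ranges make an angle with cosine at most $\delta$. So the nonzero eigenvalues of $Q_i+Q_{i+1}$ are at least $1-\delta$, that is,
\[
Q_iQ_{i+1}+Q_{i+1}Q_i\ge-\delta(Q_i+Q_{i+1}).
\]
As $Q_iQ_j\ge0$ for $|i-j|\ge2$, the operator $H:=\sum_iQ_i$ satisfies $H^2\ge(1-2\delta)H\ge H/2$. Its kernel consists of the constants, since any two flags are connected by changing one subspace at a time. This proves the first assertion.

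Put $w:=P_{\rm odd}P_{\rm even}u$. For odd $i$ we have $Q_iw=0$. For even $i$ we have $Q_iw=[Q_i,P_{\rm odd}]P_{\rm even}u$, which has norm at most $4\delta\|u\|$. If $u$ has mean zero, so does $w$, and the first assertion gives $\|w\|^2\le16m\delta^2\|u\|^2\le\|u\|^2/4$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p3} in the case {\rm(b)}]
Let $m:=n$. For a nonzero vector $e$, put $\ell_E(e):=\min\{i\mid e\in E_i\}$. We take $X=Y=\mathcal F$ with the distance of Goldman--Iwahori type (cf.~\cite{gi})
\[
d(E,E'):=\max_{e\ne0}|\ell_E(e)-\ell_{E'}(e)|.
\]

We check the condition of Theorem \ref{dress}. Let $2n+2$ distinct flags be arranged in pairs $(E^k,G^k)$, $0\le k\le n$. After exchanging names within pairs, there are nonzero vectors $e_k$ with $d(E^k,G^k)=\ell_{G^k}(e_k)-\ell_{E^k}(e_k)$. These $n+1$ vectors are linearly dependent. In a minimal dependent subfamily, each $e_k$ is a combination of the others. So there is an index $\tau(k)\ne k$ in the subfamily with $\ell_{G^k}(e_k)\le\ell_{G^k}(e_{\tau(k)})$. Summing over a cycle of $\tau$, we get
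\[
\sum d(G^k,E^{\tau(k)})\ge\sum\{\ell_{G^k}(e_{\tau(k)})-\ell_{E^{\tau(k)}}(e_{\tau(k)})\}\ge\sum d(G^k,E^k).
\]
Pairing $G^k$ with $E^{\tau(k)}$ along the cycle, and keeping the other pairs, gives the required $j$. Thus $Y$ has combinatorial dimension at most $n$.

Opposite flags are at distance $n-1$, so \eqref{opp} gives the estimate on distances. If $E$ and $E'$ agree at all even indices, or at all odd ones, then $E_i\subseteq E'_{i+1}$ and $E'_i\subseteq E_{i+1}$ for all $i<m$, whence $d(E,E')\le1$. For a $1$-Lipschitz function $f$ of mean zero, Lemma \ref{l4} therefore yields
\[
\|f\|/2\le\|f-P_{\rm odd}P_{\rm even}f\|\le\|f-P_{\rm odd}f\|+\|f-P_{\rm even}f\|\le2.
\]
Hence $V_2(f)\le4\sqrt2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p3} in the case {\rm(c)}]
Let $m:=n+1$ and let $Y$ be the Euclidean cone over the spherical building of subspaces of $\mathbb F_q^m$. This is a complete Euclidean building of type $A_n$. Its points are the pairs $(E,\lambda)$ with $E\in\mathcal F$ and $\lambda_1\le\dots\le\lambda_m$, where $\lambda$ is taken modulo $\R(1,\dots,1)$ and $E_i$ is forgotten when $\lambda_i=\lambda_{i+1}$. Each basis determines an apartment, isometric to the Euclidean space $\R^m/\R(1,\dots,1)$.

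Give $B:=\prod_{i=1}^m[i-1,i+1]$ the uniform probability measure. Define $\Phi:\mathcal F\times B\to Y$ by $\Phi(E,x):=(E,x^\uparrow)$, where $x^\uparrow$ is the nondecreasing rearrangement of $x$. This map is $1$-Lipschitz in $x$. Let $X$ be its image with the push-forward measure. Every $x\in B$ lies within $\sqrt m$ of $(1,\dots,m)$. So for opposite flags $E,E'$ we have
\[
d(\Phi(E,x),\Phi(E',x'))\ge\Big\{\sum_{i=1}^m(2i-m-1)^2\Big\}^{1/2}-2\sqrt m=\sqrt{\frac{m(m^2-1)}3}-2\sqrt m.
\]
With \eqref{opp}, this gives the estimate on distances.

Let $f:X\to\R$ be $1$-Lipschitz and $u:=f\circ\Phi$. Then $|\nabla_xu|\le1$ almost everywhere. If $x_i=x_{i+1}$, this common value lies in $[i,i+1]$, while the earlier coordinates are at most $i$ and the later ones at least $i+1$. Hence $x^\uparrow_i=x^\uparrow_{i+1}$, and so $Q_iu(E,x)=0$.

Thus, as a function of $(x_i,x_{i+1})$ on a square of side two, $Q_iu$ vanishes on a segment whose position in the square does not depend on $i$. The Poincar\'e--Friedrichs inequality for such functions gives a universal constant $C_2$ such that, in $L^2(\mathcal F\times B)$,
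\[
\|Q_iu\|^2\le C_2(\|\partial_iQ_iu\|^2+\|\partial_{i+1}Q_iu\|^2)\le C_2(\|\partial_iu\|^2+\|\partial_{i+1}u\|^2).
\]
Here we used that $Q_i$ commutes with the derivatives. By Lemma \ref{l4}, the function $E\mapsto\int_Bu(E,x)\,dx$ has variance at most $4C_2$. For fixed $E$, the Poincar\'e inequality on a product of intervals of length two gives $\Var u(E,\cdot)\le1$. Therefore $\Var f\le1+4C_2$.
\end{proof}

\section{Proof of the main theorems}

\begin{proof}[Proof of Theorem \ref{t1}]
Assume first that $F$ takes its values in a finite simplicial tree, and apply Proposition \ref{p1} to $\nu:=F_*\mu_X$. For every $\theta$ and every $b\in\R$, we have $d(x,y)\le|f_\theta(x)-b|+|f_\theta(y)-b|$ for $\Pi_\theta$-almost every $(x,y)$. Since $\varphi$ is nondecreasing and convex,
\[
\int\varphi(d/2)\,d\Pi_\theta\le\inf_b\int\varphi(|f_\theta\circ F-b|)\,d\mu_X .
\]
The right-hand side is at most that of \eqref{e1}. Integration in $\theta$ proves \eqref{e1}.

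Next, let $t>\obs_\R(X;-\kappa)$. Outside a set of $\nu$-measure at most $\kappa$, the values of $f_\theta$ lie in a set of diameter less than $t$. Hence $\Pi_\theta(d>t)\le2\kappa$. Integrating in $\theta$ and letting $t$ decrease, we get \eqref{e2}.

In general, take a dense sequence $\{x_i\}$ in $X$. Let $F_k$ be $F$ followed by the projection onto the convex hull of $F(x_1),\dots,F(x_k)$. The maps $F_k$ are $1$-Lipschitz and converge pointwise to $F$. Since $\varphi$ and the indicator of an open half-line are lower semicontinuous, both inequalities pass to the limit by Fatou's lemma.

Finally, choose $t>0$ with $\varphi(t/2)>0$. Let $X_N$ consist of $N$ points at mutual distance $t$, with the uniform measure, embedded as the leaves of a star. The left-hand side of \eqref{e1} tends to $\varphi(t/2)$ as $N\to\infty$. The right-hand side is at most $\varphi(t/2)$, because each $f$ takes its values in an interval of length $t$.
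\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
Combining \eqref{e1} for $\varphi(t)=t^p$ with Lemma \ref{l1}, we obtain the constant $2^{\max\{1/p,\,1-1/p\}}$. Consider the space $X_N$ above with $t=1$. Its inclusion into the star has $V_p^p=1-1/N$. On the other hand, every $1$-Lipschitz function on $X_N$ satisfies
\[
V_p(f)^p\le V_1(f)=2\int_\R\mu_{X_N}(f\le s)\,\mu_{X_N}(f>s)\,ds\le\frac12 .
\]
So no constant less than $2^{1/p}$ is possible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Let $F:X\to Y$ be $1$-Lipschitz and $R>7\Lambda D$.

\begin{claim}
There is $o\in Y$ such that $g:=d(F,o)$ satisfies $\mu_X(g\le R)\ge1/2$.
\end{claim}
\begin{proof}
Apply Lemma \ref{l2} with $\varepsilon$ so small that $7\Lambda s+\varepsilon\le R$. By (1) of that lemma, every $1$-Lipschitz function $f$ on $Z$ satisfies
\[
V_2(f)^2\le2\int(f-b)^2\,d\nu\le2s^2\sum_{k\ge0}(2k+1)2^{-k}=12s^2.
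\]
By Proposition \ref{p2}, some $o\in Z$ has $\int d(o,\cdot)^2\,d\nu\le12\Lambda^2s^2$. The closed ball of radius $7\Lambda s$ about $o$ then has $\nu$-measure at least $37/49>3/4$. The claim follows from (2) of the lemma.
\end{proof}

The function $g$ is $1$-Lipschitz, and every set of measure at least $1-\kappa$ meets $\{g\le R\}$.

If $\rho>\obs_\R(X;-\kappa)$, then $g$ varies by at most $\rho$ on a set of measure at least $1-\kappa$. On this set $g\le R+\rho$. Thus $\diam(F_*\mu_X,1-\kappa)\le2R+2\rho$, which gives \eqref{e3}.

Let $\rho>\obsc_\R(X;-\kappa)$ and $\bar g:=\int g\,d\mu_X$. We have $|g-\bar g|\le\rho$ on a set $A$ of measure at least $1-\kappa$, and so $\bar g\le R+\rho$. A center of mass $c$ of $F_*\mu_X$ satisfies
\[
0\ge\int\{d(c,F)^2-g^2\}\,d\mu_X\ge d(c,o)^2-2d(c,o)\bar g,
\]
whence $d(c,o)\le2\bar g$. On $A$ we get $d(F,c)\le3\bar g+\rho\le3R+4\rho$, which gives \eqref{e4}.

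Considering only the pairs with exactly one point in $\{g\le R\}$, we see that $V_p(g)^p\ge\int(g-R)_+^p\,d\mu_X$. Therefore $V_p(F)\le2\|g\|_p\le2R+2V_p(g)$, which gives \eqref{e5}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Apply Lemma \ref{l2} with $\varepsilon=1$ to the inclusion $X\subseteq Y$ of Proposition \ref{p3}. By \eqref{markov}, $s\le12C_1+2$. If $A\subseteq Z$ and $\nu(A)\ge1/2$, the closed $1$-neighborhood of $A$ has $\mu_X$-measure at least $1/3$. Since $1/9>1/64$, it contains two points at distance at least $c_1\Lambda$. Hence $\diam A\ge c_1\Lambda-2$. Now divide the metric of $Y$ by $s$, which does not change its class. For large $n$, the space $(Z,\nu)$ then has both required properties.
\end{proof}

\begin{rem}\label{r1}\upshape
It is asked in \cite[Section 1]{funano} whether central concentration and $L^p$-concentration differ for the real screen. For probability measures with finite first moments, they coincide if $p=1$ and differ if $p>1$.

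Indeed, let $\kappa<1/2$ and $\rho>\obsc_\R(X;-\kappa)$. For a $1$-Lipschitz function $f$, put $g:=|f-\int f\,d\mu_X|$. The inequalities $g\le\rho$ and $|g-\int g\,d\mu_X|\le\rho$ hold at a common point, so $V_1(f)\le2\int g\,d\mu_X\le4\rho$. The converse implication is Markov's inequality. For $p>1$, let $X_j$ consist of two points at distance $j$ with masses $j^{-p}$ and $1-j^{-p}$. Then $\obv{1}_\R(X_j)\to0$, whereas $\obv{p}_\R(X_j)^p\to2$.
\end{rem}

\end{document}
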